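\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Adn}{\mathbf{A}_{n,d}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{Sharp Constants for Task Allocation in Distributed Computing via Balanced Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a master node that divides among $N$ workers the subfunctions indexed by all $d$-tuples of $n$ files. The communication cost $\pi$ is the largest number of files sent to a worker, and it is always at least $n/N^{1/d}$. Maheri, Namboodiri and Elia achieved $\pi\le 4e\,n/N^{1/d}$ for $N\le(\frac{9}{10}\sqrt{n/d})^d$. We determine the best constant in this bound for large libraries. Once $n$ exceeds an absolute constant, which we do not compute, every $d\le n$ and every $N\le(\frac{9}{10}+\frac{n}{4d})^d$ admit an allocation with $\pi\le 3^{1/3}n/N^{1/d}$ whose computation cost is exactly optimal. The case $d=N=3$ shows that $3^{1/3}$ cannot be lowered. We also treat all parameters with $N\le\binom nd$, with no assumption that $n$ is large. There the best constant for each $d$ is $(d+1)/(d!)^{1/d}$, so the best constant independent of $d$ is $e$. The constant $e$ is achievable with computation cost within a factor $3$ of optimal.
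\end{abstract}

\begin{IEEEkeywords}
Distributed Computing, Communication Optimization, Load Balancing, Hypergraph Partitioning, Covering Designs, Finite Geometries.
\end{IEEEkeywords}

\section{Introduction}

The delay of a distributed computation depends on how much data each worker receives and on how much work it performs. Both are decided by the assignment of files and tasks, whose design has been studied extensively, for example in Coded MapReduce~\cite{LMYA}. Maheri, Namboodiri and Elia~\cite{MNE,IC} considered functions that split into subfunctions of $d$ files each. With $n$ files and $N\le(\frac9{10}\sqrt{n/d})^d$ workers, their Interweaved Clique (IC) design sends at most $4e\,n/N^{1/d}$ files to each worker, against a converse of $n/N^{1/d}$. They also report a computational load within a factor $4$ of the ideal one. This identifies the scaling law, but it leaves a factor $4e\approx10.87$ in communication, and $N$ can grow only like $n^{d/2}$ although there are $\binom nd$ subfunctions.

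In this work we find the best constants. For all sufficiently large $n$, uniformly in $d$, we replace $4e$ by $3^{1/3}\approx1.44$, make the computational load exactly optimal, and allow up to $(\frac9{10}+\frac n{4d})^d$ workers. No smaller constant is valid throughout this range, or throughout the range of~\cite{MNE}. When $n$ is arbitrary and $N$ may be as large as $\binom nd$, we show that the best absolute constant is $e$.

Without the load constraint, the problem belongs to the theory of covering designs~\cite{MM,GKP}. For fixed $d$, asymptotically optimal coverings come from R\"odl's theorem~\cite{Rodl} and from finite geometries~\cite{GKPS}, and finite planes have been applied to all-pairs computation~\cite{HKT}. Caro and Yuster~\cite{CY} studied the smallest achievable fraction of files per worker and determined it for several families of pairs $(d,N)$. For $d=2$, Yakunin, Kupavskii, Sushin and Moiseev~\cite{YKSM} introduced balanced intersecting systems. These give almost balanced partitions with asymptotically optimal replication when $N$ grows slowly with $n$, and our templates are a $d$-wise version of them. A sharp constant requires more than these results provide: we must handle every $N$ between the sizes of consecutive geometries, let $d$ grow with $n$, and remove all imbalance in the loads.

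\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $\Adn=\binom{[n]}d$, and call the members of $\Adn$ $d$-tuples. The $R$-th harmonic number is $H_R$, and $e$ is the base of the natural logarithm. We put
\[
c\triangleq3^{1/3}=1.4422\ldots,\qquad c_d\triangleq\frac{d+1}{(d!)^{1/d}}.
\]

\section{System Model and Problem Statement}
\label{sec:model}

We use the model of~\cite{MNE}. A master holds $n$ files, and the desired function is an aggregate of $\binom nd$ subfunctions, one for each $d$-tuple, where $1\le d\le n$.

\emph{Task and File Allocation:} The master chooses a partition of $\Adn$ into possibly empty groups $\bPhi_1,\dots,\bPhi_N$. Worker $b$ receives the files in $\alpha(\bPhi_b)$, the union of the $d$-tuples in $\bPhi_b$. The communication cost is
\[
\pi=\max_{b\in[N]}|\alpha(\bPhi_b)|,
\]
and $\pi^\star$ is its minimum over all partitions.

\emph{Computing Phase:} Worker $b$ evaluates the subfunctions in $\bPhi_b$. Throughout the paper we abbreviate
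\[
q\triangleq N^{1/d},\qquad x\triangleq\frac nq,\qquad L\triangleq\frac1N\binom nd\le\frac{x^d}{d!}.
\]
The computation cost is $\delta=\max_b|\bPhi_b|/\lceil L\rceil$, which is at least $1$. A partition is \emph{balanced} if every group has size $\lfloor L\rfloor$ or $\lceil L\rceil$. A balanced partition has $\delta=1$.

\subsection{The Combinatorial Perspective: Covering Designs}

\begin{definition}[Covering Number]
$C(f,w,d)$ is the least number of $w$-subsets of $[f]$ such that every $d$-subset of $[f]$ lies in at least one of them.
\end{definition}

Thus $\pi^\star$ is the least $k$ with $C(n,k,d)\le N$. We use the following known facts.
\begin{itemize}
\item[F1] The greedy algorithm gives $C(f,w,d)\le\binom fdH_R/R$, where $R=\binom wd$~\cite{Lovasz}.
\item[F2] The $d$-subsets of $[f]$ can be listed so that neighbours differ by one exchange~\cite{NW}. Cutting this list gives $C(f,w,d)\le\lceil\binom fd/(w-d+1)\rceil$.
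\item[F3] $C(f,3,2)=\lceil\frac f3\lceil\frac{f-1}2\rceil\rceil\le\lceil f^2/6\rceil$~\cite{FH}.
\item[F4] For every fixed $d$-uniform hypergraph $G$ with at least one edge, $\Adn$ contains edge-disjoint copies of $G$ that cover all but $o(n^d)$ of the $d$-tuples as $n\to\infty$~\cite{FR,RSST}.
\end{itemize}

\section{Main Results}

Our first result concerns large libraries. Its threshold on $n$ depends on neither $d$ nor $N$.

\begin{theorem}[Sharp Constant for Large Libraries]
\label{th:main}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $1\le d\le n$ and all
\begin{equation}
\label{eq:range}
N\le\Big(\frac9{10}+\frac n{4d}\Big)^d,
\end{equation}
some partition of $\Adn$ among $N$ workers achieves
\[
\pi\le\frac{3^{1/3}\,n}{N^{1/d}}\qquad\text{and}\qquad\delta=1.
\]
For $d=N=3$ and every $n\ge3$, we have $\pi^\star=3^{1/3}n/N^{1/d}$.
\end{theorem}

Since $\frac9{10}\sqrt z\le\frac9{10}+\frac z4$ for $z\ge0$, the range \eqref{eq:range} contains that of~\cite{MNE}. The second result covers every library size. It also shows that Theorem~\ref{th:main} needs some restriction on $N$, because $c_d\ge2$.

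\begin{theorem}[Sharp Constant for All Parameters]
\label{th:all}
For all $1\le d\le n$ and $1\le N\le\binom nd$,
\[
\pi^\star\le\frac{d+1}{(d!)^{1/d}}\cdot\frac n{N^{1/d}},
\]
and for each $d$ this constant is the smallest possible. For the same parameters, some partition achieves $\pi<e\,n/N^{1/d}$ with $\delta\le3$, and no smaller absolute constant can replace $e$.
\end{theorem}

\begin{IEEEproof}
Both theorems are proved in Section~\ref{sec:proofs}, from the schemes of Sections~\ref{sec:scheme} and~\ref{sec:general} and the converses of Section~\ref{sec:lb}.
\end{IEEEproof}

\section{Achievable Scheme: Balanced Coverings}
\label{sec:scheme}

In this section $d\ge2$. We often use \eqref{eq:range} in the equivalent forms
\begin{equation}
\label{eq:range2}
n\ge4d(q-0.9),\qquad x\ge4d(1-0.9/q).
\end{equation}
We first develop tools for equalizing loads and for placing files. We then construct the partition in three cases, according to the number of workers.

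\subsection{Equalizing the Loads}

A \emph{fractional allocation} gives worker $b$ a file set $\mathcal S_b\subseteq[n]$ and splits a unit weight on each $d$-tuple among workers whose file sets contain it. The \emph{load} $\ell_b$ is the total weight received by worker $b$.

\begin{lemma}
\label{lem:round}
If a fractional allocation has all loads equal to $L$, then there is a balanced partition with $\alpha(\bPhi_b)\subseteq\mathcal S_b$ for all $b$.
\end{lemma}
\begin{IEEEproof}
The weights form a flow in which each $d$-tuple supplies one unit and each worker absorbs between $\lfloor L\rfloor$ and $\lceil L\rceil$ units. These bounds are integers, so an integral flow exists.
\end{IEEEproof}

\begin{lemma}
\label{lem:relay}
Let $0<\epsilon\le1$. If a fractional allocation has $|\mathcal S_b|\le k$ and $|\ell_b-L|\le\epsilon^dL/3$ for all $b$, then there is a balanced partition with $\pi\le(1+\epsilon)k+d$.
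\end{lemma}
\begin{IEEEproof}
Put $\Delta=\epsilon^dL/3$. We order the workers so that all sums $\sigma_i=\sum_{b\le i}(\ell_b-L)$ lie in $[0,2\Delta]$. If the current sum is below $\Delta$ and a worker with $\ell_b>L$ remains, take such a worker next. Otherwise take a worker with $\ell_b\le L$, which exists because the remaining deviations have nonpositive sum. In the latter case the new sum is nonnegative, since either the current sum is at least $\Delta$ or all remaining deviations are nonpositive.

As $\ell_i\ge2L/3$, we have $\sigma_i\le\epsilon^d\ell_i$. A random subset of $\mathcal S_i$ of size $\min\{|\mathcal S_i|,\lfloor\epsilon k\rfloor+d\}$ contains any given $d$-subset of $\mathcal S_i$ with probability at least $\epsilon^d$. Hence some such subset supports at least $\sigma_i$ of the original weight of worker $i$. For each $i<N$, send this subset to worker $i+1$ and transfer exactly $\sigma_i$ of that weight. Since $\sigma_0=\sigma_N=0$, every load becomes $\ell_i+\sigma_{i-1}-\sigma_i=L$. Now apply Lemma~\ref{lem:round}.
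\end{IEEEproof}

\begin{lemma}
\label{lem:complete}
Let $\bPhi_1,\dots,\bPhi_N\subseteq\Adn$ be disjoint, with $|\alpha(\bPhi_b)|\le k$ for all $b$ and
\begin{equation}
\label{eq:capacity}
\sum\nolimits_{b}\min\{|\bPhi_b|+1,\lceil L\rceil\}\ge NL.
\end{equation}
Then some partition has $\delta=1$ and $\pi\le k+d$.
\end{lemma}
\begin{IEEEproof}
Trim each group to size at most $\lceil L\rceil$. By \eqref{eq:capacity}, the unassigned $d$-tuples can be given to distinct groups of size less than $\lceil L\rceil$. Each adds at most $d$ files.
\end{IEEEproof}

\subsection{Templates}

A template describes a balanced allocation without reference to $n$. For degree two it is, in dual form, a balanced intersecting system~\cite{YKSM} in which all workers store the same fraction of the files.

\begin{definition}[Template]
An $(M,\rho)$-template of degree $t$ consists of a finite probability space $\Omega$, blocks $B_1,\dots,B_M\subseteq\Omega$ of probability $\rho$ each, and a randomized rule. Given any $t$ points of $\Omega$, the rule selects a block containing them. When the points are independent samples from $\Omega$, the selected index is uniform on $[M]$. We call $\rho$ the density.
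\end{definition}

A block is selected only if it contains all the points, so $M\rho^t\ge1$. The rule also applies to fewer than $t$ points, by adding independent dummy samples, so a template has every smaller degree as well. To \emph{try} the rule on $t+1$ independent samples means to apply it to the first $t$, and to succeed if the selected block contains the last one. This succeeds with probability $\rho$, independently of the selected index.

The coverings underlying the following constructions are classical. See \cite[Secs.~3, 5, 6.1]{GKP} for the geometries and for unweighted forms of the join and the cone. The additional requirement here is a uniform selection rule.

\subsubsection{Symmetric Templates}
Suppose that $\Omega$ is uniform, that any $t$ points lie in a block, and that the automorphism group is transitive on blocks. Then selecting a uniformly random block through the points gives a template. For a prime power $p$, this yields the following.
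\begin{itemize}
\item $\mathsf I$ has the single block $\Omega$, and has every degree.
\item $\sS$ has $\Omega=[d+1]$, with all $d$-subsets as blocks. Its degree is $d$ and its density is $d/(d+1)$.
\item $\sA_t(p)$ consists of the $a_t(p)\triangleq p+\dots+p^t$ affine hyperplanes of $\mathbb F_p^t$. Its degree is $t$ and its density is $1/p$.
\item $\sP_t(p)$ consists of the $a_t(p)+1$ hyperplanes of projective $t$-space over $\mathbb F_p$. Its degree is $t$ and its density is $(p^t-1)/(p^{t+1}-1)$.
\item If $\mathsf G$ is $\sA_t(p)$ or $\sP_t(p)$, with parameters $(M,\rho)$, then $r\mathsf G$ is defined on $r$ disjoint copies of $\mathsf G$. A block is a hyperplane of one copy together with all other copies. There are $rM$ blocks, of density $1-(1-\rho)/r$. By the pigeonhole principle the degree is $r(t+1)-1$.
\end{itemize}

In the next three constructions we are given an $(M_i,\rho_i)$-template on $\Omega_i$ for $i=1,2$.

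\subsubsection{Product}
If both have degree $d$, then the products of their blocks form an $(M_1M_2,\rho_1\rho_2)$-template of degree $d$ on $\Omega_1\times\Omega_2$.

\subsubsection{Join}
Let the degrees be $t$ and $d-1-t$. Form the disjoint union of $\Omega_1$ and $\Omega_2$ with weights $\xi$ and $1-\xi$, where $\xi=(1-\rho_2)/(2-\rho_1-\rho_2)$. Extend each block by the whole of the other space. All blocks then have probability $1-\xi(1-\rho_1)$.

Let $Z\sim\mathrm{Bin}(d,\xi)$ count the points that fall in $\Omega_1$. If $Z\le t$, apply the first rule to these points. Otherwise apply the second rule to the points in $\Omega_2$. Before doing so we may, with any chosen probability, try the first rule when $Z=t+1$, or the second rule when $Z=t$, and keep the block on success. The selection remains uniform within each of the two kinds of block. The probability of the first kind can thus be made any number in
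\begin{multline*}
\mathcal I=\big[\Pr(Z\le t)-\rho_2\Pr(Z=t),\\ \Pr(Z\le t)+\rho_1\Pr(Z=t+1)\big].
\end{multline*}

\subsubsection{Cone}
Let the degrees be $d$ and $d-1$, with $\rho_2<\rho_1$. Give $\Omega_1\times\Omega_2$ the weight $\xi=1/(1+\rho_1-\rho_2)$, and add a point $\infty$ of weight $1-\xi$. The blocks $B\times\Omega_2$ and $(\Omega_1\times B')\cup\{\infty\}$ all have probability $\xi\rho_1$.

If some point is $\infty$, apply the second rule to the second coordinates of the points other than $\infty$. Otherwise apply the first rule to the first coordinates, after trying the second rule with any chosen probability. The selection is again uniform within each kind, and the probability of the first kind can be made any number in
\[
\mathcal I=\big[(1-\rho_2)\xi^d,\ \xi^d\big].
\]

Consequently, a join or a cone is a template of degree $d$ with $M_1+M_2$ blocks whenever
\begin{equation}
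\label{eq:share}
M_1/(M_1+M_2)\in\mathcal I.
\end{equation}

\subsection{Extension from $M$ Blocks to $N$ Workers}

\begin{lemma}
\label{lem:extend}
An $(M,\rho)$-template of degree $t$ yields an $(N,\rho)$-template of degree $t$ for every $N\ge M$.
\end{lemma}
\begin{IEEEproof}
It suffices to add one block. Attach to each point an independent bit that equals $1$ with probability $\rho$. The old blocks ignore the bit, and the new block consists of the points with bit $1$. If all $t$ points lie in the new block, select it with probability $1/((M+1)\rho^t)\le1$. In all other cases use the old rule. The new block is selected with probability $1/(M+1)$, independently of the outcome of the old rule.
\end{IEEEproof}

We turn a template into a partition by labelling the files at random, as in~\cite{GKP,YKSM}. Lemma~\ref{lem:relay} then removes the sampling error.

\begin{lemma}
\label{lem:sample}
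Suppose that an $(N,\rho)$-template of degree $d$ exists. Let $\Gamma=N\rho^d$ and $0<\epsilon\le1$. If
\begin{equation}
\label{eq:sample}
\rho n\ge10^3d^2\,\Gamma^2\epsilon^{-2d}\ln(5N),
\end{equation}
then there is a balanced partition with $\pi\le(1+2\epsilon)\rho n$.
\end{lemma}
\begin{IEEEproof}
Label the files by independent samples from $\Omega$. Let $\mathcal S_b$ be the set of files with labels in $B_b$, and let $m_b=|\mathcal S_b|$. A $d$-tuple gives worker $b$ a weight equal to the probability that the rule selects $b$ from its labels, taken in uniformly random order.

Put $\tau=\epsilon^d/9$, so that $\tau^2\rho n\ge12d^2\Gamma^2\ln(5N)$. Since $\Gamma\ge1$, this gives $d\le\tau\rho n/(2d)$. By the Chernoff bound, the inequality $|m_b-\rho n|\le\tau\rho n/(2d)$ fails with probability at most $2\exp(-\tau^2\rho n/(12d^2))\le2/(5N)$. When it holds, we have $\lfloor m_b/d\rfloor\ge\rho n/(2d)$ and
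\[
1-\tau\le\Big(1-\frac\tau d\Big)^d\le\frac{\binom{m_b}d}{\rho^d\binom nd}\le\Big(1+\frac\tau{2d}\Big)^d\le1+\tau.
\]
Conditioned on such a set $\mathcal S_b$, the ratio $\ell_b/\binom{m_b}d$ is a $U$-statistic of order $d$ in $m_b$ independent samples. Its kernel lies in $[0,1]$ and has mean $1/\Gamma$. By Hoeffding's inequality~\cite{Hoeffding}, it deviates from its mean by more than $\tau/\Gamma$ with probability at most $2\exp(-2\lfloor m_b/d\rfloor\tau^2/\Gamma^2)\le2/(5N)$.

With probability at least $1/5$, none of these failures occurs for any $b$. Then $(1-\tau)^2\le\ell_b/L\le(1+\tau)^2$, so $|\ell_b-L|\le\epsilon^dL/3$. Lemma~\ref{lem:relay} gives $\pi\le(1+\epsilon)(1+\tau/2)\rho n+d\le(1+2\epsilon)\rho n$.
\end{IEEEproof}

\subsection{Case 1: A Bounded Number of Workers}

This is the case that determines the constant.

\begin{lemma}
\label{lem:ladder}
For every $d\ge2$ and every integer $N>c^d$, there is an $(N,\rho)$-template of degree $d$ with $\rho<c/N^{1/d}$.
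\end{lemma}
\begin{IEEEproof}
Say that an $(M,\rho)$-template of degree $d$ \emph{serves} the integers $N$ with $M\le N<(c/\rho)^d$. By Lemma~\ref{lem:extend}, and since $c^d\ge d$, it suffices to serve every $N\ge d+1$.

\emph{Step 1: $N\ge a_d(3)$.} Let $3\le p<p'$ be consecutive prime powers. Since $a_d(p')<\frac{p'}{p'-1}p'^d$, the template $\sA_d(p)$ serves all $N$ with $a_d(p)\le N<a_d(p')$, provided that
\begin{equation}
\label{eq:gap}
(cp/p')^d\ge p'/(p'-1).
\end{equation}
As $(4c/5)^2>5/4$, this holds whenever $p'\le5p/4$. That covers $p=4$ and $7\le p\le23$ by inspection. It also covers $p\ge25$, since there is then a prime between $p$ and $6p/5$~\cite{Nagura}. Moreover, \eqref{eq:gap} holds for $p=3$ when $d\ge4$, and for $p=5$ when $d\ge6$.

Six pairs $(p,d)$ remain. For $(3,2)$, $(3,3)$ and $(5,2)$, the template $\sP_d(p)$ serves $[13,21]$, $[40,87]$ and $[31,55]$, respectively. These intervals start at $a_d(p)+1$, and the values of $a_d(p')$ are $20$, $84$ and $56$, so no integer is missed.

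For $p=5$ and $d\in\{3,4,5\}$, put $M_2=a_{d-1}(7)$, which is $56$, $399$ or $2800$. Extend $\sA_d(5)$ to $M_1=3M_2$ blocks by Lemma~\ref{lem:extend}, and take its cone with $\sA_{d-1}(7)$. Here $\xi=35/37$, and \eqref{eq:share} holds because $\frac67\xi^3<\frac34<\xi^5$. The cone has $4M_2<(5c)^d$ blocks and density $7/37$, and $(37c/7)^d>\frac76\,7^d>a_d(7)$. It therefore serves the integers left by $\sA_d(5)$.

\emph{Step 2: $N<a_d(3)$ and $d\ge11$.} Write $r\sA(p)$ for $r\sA_{\lfloor d/r\rfloor}(p)$. It has degree at least $d$ and fewer than $r\frac p{p-1}p^{d/r}$ blocks. Together with $(1+1/d)^d\ge2.5$, this gives the bounds in Table~\ref{tab:large}. Each bound on $M$ is at most the last entry of the preceding row. This is checked directly at $d=11$, and the ratio of the two entries improves as $d$ grows. Hence the served intervals leave no gap between $d+1$ and $a_d(3)$.

\emph{Step 3: $N<a_d(3)$ and $2\le d\le10$.} Table~\ref{tab:mixed} lists five joins $\sJ_i$ and six cones $\sC_d$, each of which satisfies \eqref{eq:share}. In $\sC_6$ and $\sC_7$, the first ingredient is extended to $M_1$ blocks by Lemma~\ref{lem:extend}. Table~\ref{tab:small} gives, for each $d$, templates that together serve all $N$ with $d+1\le N<a_d(3)$. Each entry is verified by evaluating $(c/\rho)^d$.
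\end{IEEEproof}

\begin{table}[t]
\caption{Templates for $d\ge11$}
\label{tab:large}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Template & $\rho$ & $M\le$ & $(c/\rho)^d\ge$\\
\hline
$\sS$ & $d/(d+1)$ & $d+1$ & $2.5\cdot1.44^d$\\
$3\sA(2)$ & $5/6$ & $6\cdot1.26^d$ & $1.73^d$\\
$2\sA(2)$ & $3/4$ & $4\cdot1.42^d$ & $1.922^d$\\
$2\sA(3)$ & $2/3$ & $3\cdot1.733^d$ & $2.16^d$\\
$\sA_d(2)$ & $1/2$ & $2\cdot2^d$ & $2.88^d$\\
$\sS\times\sA_d(2)$ & $d/(2d+2)$ & $2(d+1)2^d$ & $2.5\cdot2.88^d$\\
$4\sA(2)\times\sA_d(2)$ & $7/16$ & $16\cdot2.38^d$ & $3.29^d$\\
$\sA_d(3)$ & $1/3$ & $1.5\cdot3^d$ & \\
\hline
\end{tabular}
\end{table}

\begin{table*}[t]
\caption{Joins and cones}
\label{tab:mixed}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llllllll}
\hline
Name & $d$ & Ingredients & $(M_1,M_2)$ & $\xi$ & $\rho$ & $M_1/(M_1+M_2)$ & $\mathcal I$ contains\\
\hline
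$\sJ_1$ & 4 & $\sP_2(2),\ \sA_1(4)$ & $(7,4)$ & $21/37$ & $25/37$ & $0.636\ldots$ & $[0.49,0.71]$\\
$\sJ_2$ & 4 & $\sA_2(3),\ \sA_1(9)$ & $(12,9)$ & $4/7$ & $13/21$ & $0.571\ldots$ & $[0.54,0.68]$\\
$\sJ_3$ & 6 & $\sP_3(2),\ \sP_2(2)$ & $(15,7)$ & $15/29$ & $21/29$ & $0.681\ldots$ & $[0.50,0.73]$\\
$\sJ_4$ & 6 & $\sA_3(3),\ \sP_2(4)$ & $(39,21)$ & $8/15$ & $29/45$ & $0.65$ & $[0.52,0.67]$\\
$\sJ_5$ & 8 & $\sA_4(3),\ \sA_3(4)$ & $(120,84)$ & $9/17$ & $11/17$ & $0.588\ldots$ & $[0.51,0.65]$\\
$\sC_2$ & 2 & $\mathsf I,\ \sA_1(3)$ & $(1,3)$ & $3/5$ & $3/5$ & $0.25$ & $[0.24,0.36]$\\
$\sC_3$ & 3 & $\sA_3(2),\ \sA_2(3)$ & $(14,12)$ & $6/7$ & $3/7$ & $0.538\ldots$ & $[0.42,0.62]$\\
$\sC_4$ & 4 & $\sA_4(2),\ \sA_3(3)$ & $(30,39)$ & $6/7$ & $3/7$ & $0.434\ldots$ & $[0.36,0.53]$\\
$\sC_5$ & 5 & $\sA_5(2),\ \sA_4(3)$ & $(62,120)$ & $6/7$ & $3/7$ & $0.340\ldots$ & $[0.31,0.46]$\\
$\sC_6$ & 6 & $\sA_6(2),\ \sA_5(3)$ & $(150,363)$ & $6/7$ & $3/7$ & $0.292\ldots$ & $[0.27,0.39]$\\
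$\sC_7$ & 7 & $\sA_7(2),\ \sA_6(3)$ & $(400,1092)$ & $6/7$ & $3/7$ & $0.268\ldots$ & $[0.23,0.33]$\\
\hline
\end{tabular}
\end{table*}

\begin{table*}[t]
\caption{Templates for $2\le d\le10$, each followed by its density and an interval that it serves}
\label{tab:small}
\centering
\renewcommand{\arraystretch}{1.5}
\newcommand{\ent}[3]{\mbox{$#1,\ #2,\ [#3]$}}
\begin{tabular}{rrp{0.8\textwidth}}
\hline
$d$ & $a_d(3)$ & Templates\\
\hline
2 & 12 & \ent{\sS}{\frac23}{3,4};\quad \ent{\sC_2}{\frac35}{4,5};\quad \ent{\sA_2(2)}{\frac12}{6,8};\quad \ent{\sP_2(2)}{\frac37}{7,11}\\
3 & 39 & \ent{\sS}{\frac34}{4,7};\quad \ent{2\sA_1(4)}{\frac58}{8,12};\quad \ent{2\sA_1(5)}{\frac35}{10,13};\quad \ent{\sA_3(2)}{\frac12}{14,23};\quad \ent{\sP_3(2)}{\frac7{15}}{15,29};\quad \ent{\sC_3}{\frac37}{26,38}\\
4 & 120 & \ent{\sS}{\frac45}{5,10};\quad \ent{\sJ_1}{\frac{25}{37}}{11,20};\quad \ent{\sJ_2}{\frac{13}{21}}{21,29};\quad \ent{\sA_4(2)}{\frac12}{30,69};\quad \ent{\sC_4}{\frac37}{69,128}\\
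5 & 363 & \ent{\sS}{\frac56}{6,15};\quad \ent{2\sP_2(2)}{\frac57}{14,33};\quad \ent{2\sA_2(3)}{\frac23}{24,47};\quad \ent{2\sA_2(4)}{\frac58}{40,65};\quad \ent{\sA_5(2)}{\frac12}{62,199};\quad \ent{\sC_5}{\frac37}{182,431}\\
6 & 1092 & \ent{\sS}{\frac67}{7,22};\quad \ent{\sJ_3}{\frac{21}{29}}{22,62};\quad \ent{\sJ_4}{\frac{29}{45}}{60,125};\quad \ent{\sA_6(2)}{\frac12}{126,575};\quad \ent{\sC_6}{\frac37}{513,1452}\\
7 & 3279 & \ent{\sS}{\frac78}{8,33};\quad \ent{2\sA_3(2)}{\frac34}{28,97};\quad \ent{2\sA_3(3)}{\frac23}{78,221};\quad \ent{2\sA_3(4)}{\frac58}{168,348};\quad \ent{\sA_7(2)}{\frac12}{254,1661};\quad \ent{\sC_7}{\frac37}{1492,4887}\\
8 & 9840 & \ent{\sS}{\frac89}{9,48};\quad \ent{3\sA_2(2)}{\frac56}{18,80};\quad \ent{2\sP_4(2)}{\frac{23}{31}}{62,203};\quad \ent{\sJ_5}{\frac{11}{17}}{204,609};\quad \ent{\sA_8(2)}{\frac12}{510,4792};\quad \ent{\sS\times\sA_8(2)}{\frac49}{4590,12000}\\
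9 & 29523 & \ent{\sS}{\frac9{10}}{10,69};\quad \ent{2\sA_4(2)}{\frac34}{60,359};\quad \ent{2\sA_4(3)}{\frac23}{240,1037};\quad \ent{\sA_9(2)}{\frac12}{1022,13823};\quad \ent{\sS\times\sA_9(2)}{\frac9{20}}{10220,35000}\\
10 & 88572 & \ent{\sS}{\frac{10}{11}}{11,100};\quad \ent{3\sA_3(2)}{\frac56}{42,241};\quad \ent{2\sP_5(2)}{\frac{47}{63}}{126,729};\quad \ent{2\sA_5(3)}{\frac23}{726,2245};\quad \ent{\sA_{10}(2)}{\frac12}{2046,39875};\quad \ent{\sS\times\sA_{10}(2)}{\frac5{11}}{22506,100000}\\
\hline
\end{tabular}
\end{table*}

\subsection{Case 2: Many Workers ($n\le x^{5d}$)}

When $d$ grows, \eqref{eq:sample} may fail. We then cover the $d$-tuples by a slowly changing sequence of file sets, along which the work can be cut into equal parts.

\begin{lemma}
\label{lem:many}
There is an absolute constant $N_0$ such that, if $N\ge N_0$, $n\le x^{5d}$ and \eqref{eq:range} holds, then some balanced partition has $\pi\le1.17x$.
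\end{lemma}
\begin{IEEEproof}
We may assume $q>1.17$, since otherwise any balanced partition suffices. All asymptotic statements refer to $N\to\infty$ and are uniform in $n$ and $d$.

Suppose first that $\ln q>d^3$. Then $\ln N\le(\ln q)^{4/3}$, so $q\to\infty$. By the prime number theorem there is a prime $p\in[q/1.05,q-1]$. Since $a_d(p)\le(p+1)^d\le N$, Lemma~\ref{lem:extend} gives an $(N,1/p)$-template, with $\Gamma\le1.05^d$. For $\epsilon=1/20$, the logarithm of the right side of \eqref{eq:sample} is $O(d+\ln\ln N)=O((\ln q)^{1/3})$. By \eqref{eq:range2} we have $n\ge q$, and so
\[
\ln(n/p)\ge\ln x\ge\frac{\ln q}{5d}\ge\frac{(\ln q)^{2/3}}5.
\]
Lemma~\ref{lem:sample} thus applies and gives $\pi\le1.1n/p\le1.155x$.

From now on $\ln q\le d^3$. Then $\ln N\le d^4$, so $d\to\infty$.

\emph{Step 1: File families.} As in~\cite{MNE}, we group the files into $f$ families, here with sizes differing by at most one. Take $f=n$ if $x\le d^3$, and $f=\lfloor d^2q\rfloor$ otherwise. In both cases
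\begin{equation}
\label{eq:f}
4d(q-0.9)\le f\le d^3q,
\end{equation}
and every family has between $(1-1/d)n/f$ and $(1+1/d)n/f$ files. Any $d$ families support at least
\begin{equation}
\label{eq:transversal}
\frac1{16}\binom nd\Big/\binom fd
\end{equation}
$d$-tuples with one file in each family. This is clear when $f=n$. Otherwise $f\ge d^2$, and it follows from $(1-d/f)^d(1-1/d)^d\ge1/16$.

Let $w=\lceil1.15f/q\rceil\le f$ and $\beta=\binom wd/\binom fd$. By \eqref{eq:f} we have $f-d\ge4d(q-1.15)>0$, whence
\[
q(w-d)\ge1.15(f-d)-(q-1.15)d\ge0.9(f-d).
\]
In particular $w>d$. The function $i\mapsto\ln\frac{w-i}{f-i}$ is concave and nonincreasing on $[0,d]$. Summing it over $i=0,\dots,d-1$ gives
\begin{equation}
\label{eq:beta}
\beta\ge\Big(\frac wf\cdot\frac{w-d}{f-d}\Big)^{d/2}\ge\frac{1.035^{d/2}}N.
\end{equation}

\emph{Step 2: A chain of cells.} Let $J=\lceil(\ln\binom fd+6)/\beta\rceil$ and $\lambda=J\beta$. By \eqref{eq:f}, $\lambda\le d\ln f+7=O(d^4)$. Choose independent uniform $w$-subsets $U_0,\dots,U_{2J}$ of $[f]$. For each $j\in[2J]$, order $U_{j-1}\setminus U_j$ and $U_j\setminus U_{j-1}$ uniformly at random. For $i\in[100]$, obtain $U_{j,i}$ from $U_{j-1}$ by replacing the first $i\lceil w/100\rceil$ elements of the former list by those of the latter, or all of them if there are fewer. Thus $U_{j,100}=U_j$. We call the sets $U_{j,i}$ \emph{cells} and list them in lexicographic order of $(j,i)$. The union of two consecutive cells has at most $w+\lceil w/100\rceil$ elements.

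By symmetry, every cell is a uniform $w$-subset of $[f]$. Divide the cells into $200$ classes according to $i$ and the parity of $j$. The $J$ cells in a class are independent, so the number of them containing a given $d$-subset of $[f]$ is binomial with mean $\lambda$. It is zero with probability at most $e^{-\lambda}$, and at least $3\lambda$ with probability at most $(e^2/27)^\lambda\le e^{-\lambda}$. Apply the first bound to one class and the second to all classes. Since $201\binom fde^{-\lambda}\le201e^{-6}<1$, we can fix an outcome in which every $d$-subset of $[f]$ lies in at least one and at most $600\lambda$ cells.

\emph{Step 3: Cutting the chain.} Split the unit weight of each $d$-tuple equally among the cells whose families contain it. There is always such a cell. By \eqref{eq:transversal} and \eqref{eq:beta}, for large $d$ each cell receives weight at least
\[
\frac{\beta\binom nd}{16\cdot600\lambda}\ge\frac{1.035^{d/2}}{9600\lambda}\,L\ge L.
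\]
Lay these weights along a line in the order of the cells, and cut the line into $N$ intervals of length $L$, one per worker. Each interval draws on at most two cells, which are consecutive. As $w>d\to\infty$, a worker needs at most
\[
\big(w+\lceil w/100\rceil\big)(1+1/d)\,n/f=(1.1615+o(1))x
\]
files. Lemma~\ref{lem:round} completes the proof.
\end{IEEEproof}

\subsection{Case 3: Few Files per Worker ($n>x^{5d}$)}

When $x$ is large, we reduce to Case~2 through the polynomial construction of orthogonal arrays~\cite{Bush}.

\begin{lemma}
\label{lem:reduce}
There is an absolute constant $x_0$ such that, if $x\ge x_0$, $n>x^{5d}$ and \eqref{eq:range} holds, then some partition has $\delta=1$ and $\pi\le1.43x$.
\end{lemma}
\begin{IEEEproof}
Let $K=\lceil4x^d\rceil$. For large $x_0$ we have $n\ge K^4$ and $q=n/x\ge K$. For all large $y$, the interval $[y-y^{0.525},y]$ contains a prime~\cite{BHP}. Taking $y=n/K\ge K^3$ gives a prime $p\ge K$ with $(1-1/K)n\le Kp\le n$.

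Identify $Kp$ of the files with $E\times\mathbb F_p$, where $E\subseteq\mathbb F_p$ and $|E|=K$. The graphs over $E$ of the $M=p^d$ polynomials of degree less than $d$ are sets of $K$ files. No $d$-tuple lies in two of them.

Put $N'=\lceil N/M\rceil$, $q'=N'^{1/d}$ and $x'=K/q'$. Since $M/N\le(x/K)^d\le1/K$, we obtain
\[
K\le\frac NM\le N'\le\Big(1+\frac1K\Big)\frac NM,\qquad 1-\frac2K\le\frac{x'}x\le1.
\]
For large $x_0$, the triple $(K,d,N')$ satisfies the hypotheses of Lemma~\ref{lem:many}. Indeed $N'\ge N_0$ and $K\le x'^{5d}$, and \eqref{eq:range2} gives
\[
\frac{x'}{4d}\ge\Big(1-\frac{0.9}q\Big)\Big(1-\frac2K\Big)\ge1-\frac3K\ge1-\frac{0.9}{q'}.
\]
So the $d$-tuples inside each graph have a balanced partition into $N'$ groups, each using at most $1.17x$ files. The average group size $L'=\binom Kd/N'$ satisfies
\[
\frac{L'}L\ge\frac{((K-d)p/n)^d}{1+1/K}\ge1-\frac{d^2+d+1}K.
\]
As $L\le K/(4\,d!)$ and $d^2+d+1\le4\,d!$, we get $L'\ge L-1$.

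Keep the $N$ largest of these $MN'$ groups. Their sizes average at least $L-1$ and differ by at most one. Hence the sizes are either all at least $\lceil L\rceil-1$ or all at most $\lceil L\rceil-1$, and \eqref{eq:capacity} holds in both cases. Lemma~\ref{lem:complete} gives $\delta=1$ and $\pi\le1.17x+d$. Finally, $d\le0.26x$ by \eqref{eq:range2}, because $q\ge K\ge24$.
\end{IEEEproof}

\begin{lemma}
\label{lem:bounded}
If $x\le x_0$, $n$ exceeds a suitable absolute constant and \eqref{eq:range} holds, then some partition has $\delta=1$ and $\pi\le cx$.
\end{lemma}
\begin{IEEEproof}
As $n\to\infty$ we have $q\ge n/x_0\to\infty$, so $x\ge(4-o(1))d$ by \eqref{eq:range2}. In particular $d$ is bounded, $n^d=O(N)$, and $L=(1-o(1))x^d/d!\ge2$. Put $k=\lfloor cx\rfloor-d$. Using $d+1\le3d/2$, we find
\[
k\ge(c-\tfrac38-o(1))x,\qquad k-d+1\ge(c-\tfrac12-o(1))x.
\]
Since $(c-\frac38)(c-\frac12)>1.005$, for large $n$ we have
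\[
\binom kd\ge\frac{(k(k-d+1))^{d/2}}{d!}\ge\frac{x^d}{d!}\ge L.
\]
Let $m=\lceil L\rceil\le\binom kd$. Only finitely many triples $(d,k,m)$ occur, so F4 applies uniformly.

If $L>m-\frac12$, apply F4 to a hypergraph with $m-1$ edges and at most $k$ vertices. It gives $(1-o(1))NL/(m-1)\ge N$ copies, and any $N$ of them satisfy \eqref{eq:capacity}.

If $L\le m-\frac12$, use such a hypergraph with $m$ edges instead. There are at most $NL/m\le N-N/(2m)$ copies, and they miss $o(N)$ of the $d$-tuples. Adding empty groups for the remaining workers, of which there are at least $N/(2m)$, gives \eqref{eq:capacity}.

In both cases Lemma~\ref{lem:complete} yields $\delta=1$ and $\pi\le k+d\le cx$.
\end{IEEEproof}

\section{Achievable Scheme: Arbitrary Parameters}
\label{sec:general}

For Theorem~\ref{th:all} we apply the classical bounds F1--F3 to file families. The family size is chosen so that rounding costs nothing in the constant. We begin with a numerical inequality.

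\begin{lemma}
\label{lem:harmonic}
Let $d\ge3$, $d+1\le w\le2d+1$ and $(d,w)\ne(3,4)$. Put $R=\binom wd$ and $\Lambda=(\frac{w+1}{d+1})^d$. Then $R/H_R\ge\Lambda$.
\end{lemma}
\begin{IEEEproof}
Direct evaluation gives the following bounds.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|ccccccc}
$(d,w)$ & $(3,5)$ & $(3,6)$ & $(3,7)$ & $(4,5)$ & $(4,6)$ & $(5,6)$ & $(6,7)$\\
\hline
$R/H_R\ge$ & 3.41 & 5.55 & 8.4 & 2.18 & 4.5 & 2.44 & 2.69\\
$\Lambda\le$ & 3.38 & 5.36 & 8 & 2.08 & 3.9 & 2.17 & 2.23
\end{tabular}
\end{center}
For $d\ge7$ and $w=d+1$, we have $R/H_R\ge8/H_8>e>\Lambda$.

It remains to pass from $w$ to $w+1$ when $d\ge4$, $w\le2d$ and $(d,w)\ne(4,5)$. Let $y=d/(w+1)$ and $z=-\ln(1-y)$. This step multiplies $R$ by $e^z$ and increases $H_R$ by at most $z$. So $\ln(R/H_R)$ grows by at least $z(1-1/H_R)$, while $\ln\Lambda$ grows by at most $y$. The quantity $(z/y)(1-1/H_R)$ is increasing in $y$ and in $R$, and it exceeds $1$ at
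\[
(y,R)=(5/7,6),\quad(4/7,15),\quad(4/9,35).
\]
These are lower bounds on $(y,R)$ for $w=d+1$, for $w=d+2$ and for $d+3\le w\le2d$, respectively.
\end{IEEEproof}

\begin{lemma}
\label{lem:general}
If $1\le d\le n$ and $1\le N\le\binom nd$, then $\pi^\star\le c_dx$.
\end{lemma}
\begin{IEEEproof}
For $d=1$ we have $\pi^\star=\lceil x\rceil\le2x$. Let $d\ge2$ and $k=\lfloor c_dx\rfloor$. Since $x^d\ge d!$, we have $k\ge d+1$, and we may assume $k<n$. Put
\[
s=\lfloor k/(d+1)\rfloor,\qquad w=\lfloor k/s\rfloor,\qquad f=\lceil n/s\rceil.
\]
Then $d+1\le w\le2d+1$ and $f>w$. Group the files into $f$ families of size at most $s$. Any $w$ families contain at most $k$ files, so it suffices to prove $C(f,w,d)\le N$. With $\Lambda=(\frac{w+1}{d+1})^d$, the inequality $c_dx<k+1\le s(w+1)$ gives
\begin{equation}
\label{eq:Nlower}
N>\frac{(n/s)^d}{d!\,\Lambda}.
\end{equation}

Suppose that $d\ge3$ or $s\le2$. Then $f-\frac{d-1}2\le n/s$. The arithmetic--geometric mean inequality gives $\binom fd\le(n/s)^d/d!$, and hence $N>\binom fd/\Lambda$. If $d=2$ or $(d,w)=(3,4)$, then $w-d+1\ge\Lambda$ and F2 applies. In the other cases, F1 and Lemma~\ref{lem:harmonic} apply.

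Finally, let $d=2$ and $s\ge3$. Then $w=3$ and $f\ge4$, and \eqref{eq:Nlower} gives $N>9(f-1)^2/32$. This implies $N\ge3$ for $f=4$ and $N\ge f^2/6$ for $f\ge5$, so F3 applies.
\end{IEEEproof}

\section{Lower Bounds on $\pi^\star$}
\label{sec:lb}

The counting converse of~\cite{MNE} is $\pi^\star\ge x$. Two simple instances exceed it by the factors in our theorems.

First let $N\le d$. If every worker lacks some file, then a $d$-tuple containing one missing file for each worker cannot be computed anywhere. Hence $\pi^\star=n$, as recorded in \cite[Lemma~2.1]{CY}. In particular,
\begin{equation}
\label{eq:lb1}
\pi^\star=n=cx\qquad\text{for }d=N=3.
\end{equation}
For $n\ge8$, this instance lies in the range of~\cite{MNE}, and so it satisfies \eqref{eq:range}.

Next fix $d$, and let $n>d$ and $N=\binom nd-1$. Some worker has two $d$-tuples, so $\pi^\star\ge d+1$. Since $x\to(d!)^{1/d}$ as $n\to\infty$,
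\begin{equation}
\label{eq:lb2}
\liminf_{n\to\infty}\pi^\star/x\ge c_d\qquad\text{for }N=\tbinom nd-1.
\end{equation}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:all}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

If $d=1$ and $n\ge11$, then \eqref{eq:range} gives $x\ge3$, and a balanced partition has $\pi=\lceil x\rceil\le4x/3$. If $N\le c^d$, then any balanced partition has $\pi\le n\le cx$. So let $d\ge2$ and $N>c^d$.

Only finitely many pairs $(d,N)$ satisfy $c^d<N<N_0$. For each of them, take the template of Lemma~\ref{lem:ladder} and choose $\epsilon\in(0,1]$ with $(1+2\epsilon)\rho\le c/q$. Lemma~\ref{lem:sample} gives a balanced partition with $\pi\le cx$ once $n$ exceeds a threshold depending on that pair.

Now let $N\ge N_0$. If $n\le x^{5d}$, use Lemma~\ref{lem:many}. If $n>x^{5d}$, use Lemma~\ref{lem:reduce} when $x\ge x_0$ and Lemma~\ref{lem:bounded} when $x<x_0$. Since $1.43<c$, each case gives $\delta=1$ and $\pi\le cx$.

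We have imposed finitely many lower bounds on $n$, and we let $n_0$ be the largest. The last assertion of the theorem is \eqref{eq:lb1}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:all}}

Lemma~\ref{lem:general} and \eqref{eq:lb2} show that $c_d$ is the best constant for each $d$. By Stirling's formula $c_d\to e$, so no absolute constant below $e$ is valid.

It remains to achieve $\pi<ex$ with $\delta\le3$. For $d=1$, a balanced partition does so. For $d\ge2$, the identity $c_d^d=\prod_{i=1}^d(1+1/i)^i$ gives $\frac32c_d^d\le\frac{27}4e^{d-2}<e^d$. Apply Lemma~\ref{lem:general} with $M=\lceil2N/3\rceil$ workers. This gives $M$ groups, each using at most $(3/2)^{1/d}c_dx<ex$ files. Split each group into as few parts of size at most $3\lceil L\rceil$ as possible. The number of parts is at most $M+N/3<N+1$, so each part can be given its own worker. \hfill$\blacksquare$

\section{Comparison with the IC Design}

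Theorem~\ref{th:all} applies to every triple covered by the main theorem of~\cite{MNE}, because $(\frac9{10}\sqrt{n/d})^d\le\binom nd$. It lowers the communication guarantee by a factor of $4$, with $\delta\le3$ in place of the reported $\delta\le4$. For $n\ge n_0$, Theorem~\ref{th:main} lowers it by a factor $4e/3^{1/3}>7.5$ and attains $\delta=1$. Since $\binom nd\le(en/d)^d$, the bound on $N^{1/d}$ in \eqref{eq:range} is within an absolute factor of the value at which each worker has a single subfunction.

Theorem~\ref{th:main} also has a consequence for the parameter $z_{N,d}=\inf_n\pi^\star/n$ of Caro and Yuster~\cite{CY}. Every fixed pair $(d,N)$ satisfies \eqref{eq:range} for large $n$, and therefore
\[
\max_{d,N}\ N^{1/d}z_{N,d}=3^{1/3}.
\]

The IC design retains two advantages. It is explicit, whereas the proof of Theorem~\ref{th:main} is probabilistic and we have not computed $n_0$. Its loads have also been analysed for random subsets of $\Adn$~\cite{IC}, whereas our bounds on $\delta$ concern the full set.

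\section{Conclusion}

We determined the worst-case gap between the optimal communication cost and the converse $n/N^{1/d}$ in two settings. For $n\ge n_0$ and $N\le(\frac9{10}+\frac n{4d})^d$, the gap is exactly $3^{1/3}$, and it remains so when the computation cost is required to be optimal. Over all $n\ge d$ and $N\le\binom nd$, its supremum is $(d+1)/(d!)^{1/d}$ for each $d$. We leave open whether the assumption $n\ge n_0$ can be removed from Theorem~\ref{th:main}, and whether Theorem~\ref{th:all} holds with $\delta=1$.

\begin{thebibliography}{99}
\bibitem{LMYA} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~109--128, 2018.
\bibitem{MNE} J.~Maheri, K.~K.~K. Namboodiri, and P.~Elia, ``Order optimal task allocation in distributed computing via interweaved cliques,'' arXiv:2604.18232, 2026.
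\bibitem{IC} J.~Maheri, K.~K.~K. Namboodiri, and P.~Elia, ``Universal and asymptotically optimal data and task allocation in distributed computing,'' arXiv:2601.05873, 2026.
\bibitem{MM} W.~H. Mills and R.~C. Mullin, ``Coverings and packings,'' in \emph{Contemporary Design Theory}. Wiley, 1992, pp.~371--399.
\bibitem{GKP} D.~M. Gordon, G.~Kuperberg, and O.~Patashnik, ``New constructions for covering designs,'' \emph{J. Combin. Des.}, vol.~3, pp.~269--284, 1995.
\bibitem{Rodl} V.~R\"odl, ``On a packing and covering problem,'' \emph{European J. Combin.}, vol.~6, pp.~69--78, 1985.
\bibitem{GKPS} D.~M. Gordon, G.~Kuperberg, O.~Patashnik, and J.~H. Spencer, ``Asymptotically optimal covering designs,'' \emph{J. Combin. Theory Ser. A}, vol.~75, pp.~270--280, 1996.
\bibitem{HKT} J.~L. Hall, W.~Kelly, and Y.-C. Tian, ``Optimal data distribution for big-data all-to-all comparison using finite projective and affine planes,'' arXiv:2308.15000, 2023.
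\bibitem{CY} Y.~Caro and R.~Yuster, ``Edge coloring complete uniform hypergraphs with many components,'' arXiv:math/0202231, 2002.
\bibitem{YKSM} A.~Yakunin, A.~Kupavskii, A.~Sushin, and S.~Moiseev, ``Near-optimal edge partitioning via intersecting families,'' arXiv:2505.18026, 2025.
\bibitem{Lovasz} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, pp.~383--390, 1975.
\bibitem{NW} A.~Nijenhuis and H.~S. Wilf, \emph{Combinatorial Algorithms}, 2nd~ed. Academic Press, 1978.
\bibitem{FH} M.~K. Fort, Jr. and G.~A. Hedlund, ``Minimal coverings of pairs by triples,'' \emph{Pacific J. Math.}, vol.~8, pp.~709--719, 1958.
\bibitem{FR} P.~Frankl and V.~R\"odl, ``Near perfect coverings in graphs and hypergraphs,'' \emph{European J. Combin.}, vol.~6, pp.~317--326, 1985.
\bibitem{RSST} V.~R\"odl, M.~Schacht, M.~H. Siggers, and N.~Tokushige, ``Integer and fractional packings of hypergraphs,'' \emph{J. Combin. Theory Ser. B}, vol.~97, pp.~245--268, 2007.
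\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{Nagura} J.~Nagura, ``On the interval containing at least one prime number,'' \emph{Proc. Japan Acad.}, vol.~28, pp.~177--181, 1952.
\bibitem{Bush} K.~A. Bush, ``Orthogonal arrays of index unity,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~426--434, 1952.
\bibitem{BHP} R.~C. Baker, G.~Harman, and J.~Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol.~83, pp.~532--562, 2001.
\end{thebibliography}

\end{document}
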